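# Hierarchical Chromatic Correlation Clustering under Any Fixed Hereditary Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Correlation Clustering (CCC) explains an edge-colored complete graph by disjoint colored clusters. We allow clusters to be nested, and we require the resulting hierarchy to belong to a prescribed class. For every fixed finite set of colors and every fixed class of hierarchies closed under vertex deletion, we approximate the minimum number of disagreements within a constant factor in deterministic polynomial time. The factor and the exponent of the running time depend on the class. With two colors, this gives a constant-factor approximation for unweighted edge editing to every hereditary class of cographs. If the colors and rules are part of the input, then achieving any constant factor is NP-hard under the Unique Games Conjecture.

## 1 Introduction

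Correlation Clustering (CC) [4] looks for a partition that contradicts as few pairwise similarity judgments as possible. In Chromatic Correlation Clustering (CCC) [7], the judgments are colors, such as "family" or "colleague", and each cluster receives one color. Both problems fit a tree of depth two to the data. Real groups are often nested more deeply, and an application may restrict the depth, the number or size of the groups, or which kinds of group can occur inside which. Each choice of restrictions defines a new optimization problem, and such problems have been approximated one at a time. We ask whether all of them admit a constant approximation ratio.

**Related work.** Ailon et al. [1] introduced the Pivot algorithm for CC, and Klodt et al. [17] showed that it has ratio 3 for CCC. Xiu et al. [27], whose paper is our starting point, obtained ratio 2.5 by grouping the vertices by color and then pivoting inside each group. More recent ratios are $18/11+\varepsilon$ for CCC [19] and slightly below $4/3$ for CC [3]. Separate algorithms handle a fixed number of clusters [15], bounded cluster sizes [21], and ultrametrics, in which colors are nested in a fixed linear order [12, 9].

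Unrestricted colored hierarchies are known as symbolic ultrametrics [6] and are used in phylogenomics [16]. With two colors they are exactly the cographs, the graphs with no induced four-vertex path $P_4$. For cograph editing, the published ratios we know of grow with the maximum degree [20] or the number of vertices [14]. With arbitrary pair weights, a constant ratio is Unique-Games-hard [14]. Bliznets et al. [5] proved strong inapproximability for many related deletion and completion problems. They also pointed out the basic difficulty: repairing one forbidden pattern can create others.

**Our contributions.** We prove that every fixed hereditary class of colored hierarchies admits a polynomial-time constant-factor approximation (Theorem 3.1). This covers any fixed combination of the restrictions above. For graphs, it covers editing to every class whose forbidden induced subgraphs include $P_4$. Examples are cographs, trivially perfect graphs, threshold graphs, and disjoint unions of a fixed number of threshold graphs. Our constants are large, and we do not improve the known ratios for CC or CCC.

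The algorithm first fits an unrestricted hierarchy by pivoting on color groups. The main task is then to move this hierarchy into the prescribed class, which may require interleaving different branches at many size scales. We show that the cost of interleaving is captured, up to a constant factor, by constantly many bits per scale. There are $O(\log n)$ scales, so dynamic programming takes polynomial time. Section 5 explains why the class has to be fixed.

## 2 Preliminaries

An instance consists of a set $V$ of $n$ vertices and a coloring $\phi$ of its unordered pairs by a finite set $L$. For colorings $\phi,\eta$ of the same set, $d(\phi,\eta)$ is the number of pairs on which they differ.

A *colored tree* $T$ is a rooted binary tree, with ordered children, whose leaves are vertices and whose internal nodes have colors in $L$. We write $M_a$ for the set of leaves below node $a$, and $T(uv)$ for the color of the lowest common ancestor (lca) of $u$ and $v$. A coloring of this form is a *hierarchy*. The restriction $T|X$ keeps the leaves in $X$ and suppresses nodes with one child. The *$c$-join* $\eta\oplus_c\eta'$ of hierarchies on disjoint sets gives color $c$ to all pairs between them.

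A class $\mathcal H$ of hierarchies is *hereditary* if it contains the empty hierarchy and is closed under isomorphism and restriction. Our goal is to approximate
$$\operatorname{dist}(\phi,\mathcal H)=\min\{d(\phi,\eta):\eta\in\mathcal H\text{ has vertex set }V\}.$$
The minimum of the empty set is $\infty$. CCC is the case in which $\mathcal H$ consists of the $\gamma$-joins of monochromatic cliques, for a distinguished color $\gamma$.

We use Kruskal's theorem [18]. In every infinite sequence of finite rooted trees labeled from a finite set, some tree embeds in a later one by an injection preserving labels and lcas. Giving leaves their own label shows that only finitely many hierarchies are minimal outside $\mathcal H$ (see [13] for cographs). This yields the following.

**Fact 2.1.** *For every hereditary class $\mathcal H$ over a finite $L$, there is $k\ge2$ such that a hierarchy lies in $\mathcal H$ exactly when all its restrictions to at most $k$ vertices do.*

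We describe dynamic programs as *automata*. A run assigns a state to each node of a tree by a permitted transition, which depends on the node's label and its children's states. Each transition has a nonnegative cost, and the root state has a final cost, possibly infinite. A cheapest run can be found in time polynomial in the sizes of the tree and the automaton.

An automaton can guess extra labels. It can run a constant number of automata in parallel and add their costs. It can also simulate an automaton on $T|X$ for a guessed set $X$, by passing the state upward whenever one child has no leaves in $X$. An empty restriction costs zero.

**Fact 2.2** (cf. [2]). *Fix a monadic second-order property of tuples of leaves in binary trees labeled from a fixed finite set. For trees with at most $n$ leaves, there is an automaton of size $n^{O(1)}$ whose cost is the number of tuples with the property.*

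Indeed, a finite deterministic tree automaton recognizes the property when the tuple is marked [24]. For each of its states and each subset of the tuple's positions, we store the number of placements in the current subtree that lead to that state.

## 3 A Two-Phase Approximation Algorithm

An *estimator* for a class $\mathcal C$ consists of a constant $\beta$ and automata $\mathcal A_n$, constructible in time $n^{O(1)}$, such that the following hold for every colored tree $T$ with at most $n$ leaves.

- **(E1)** If $\operatorname{dist}(T,\mathcal C)$ is finite, some run costs at most $\beta\operatorname{dist}(T,\mathcal C)$.
- **(E2)** Any run of finite cost $x$ can be converted in polynomial time into $\eta\in\mathcal C$ with $d(T,\eta)\le\beta x$.

An *obstruction* is a set of at most 12 pairs such that no hierarchy agrees with $\phi$ on all of them. The algorithm has two phases.

Phase 1 **Fitting**: Find a maximal family of disjoint obstructions by enumeration, and let $F$ be their union. Call the pairs outside $F$ *trusted*. Run Algorithm 1 on $V$, with any color $g$, to obtain a colored tree $T$.

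Phase 2 **Enforcing the rules**: Find a cheapest run on $T$ of an estimator for $\mathcal H$, and convert it by (E2).

> **Algorithm 1: PivotTree$(X,g)$**
>
> **Output:** A hierarchy on $X$ and a partition of $X$ into *blocks*, with color $g$ between different blocks.
>
> 1. Choose a pivot $v\in X$. Let $Z=\{u\in X:uv\in F\}$. For $c\in L$, let the *group* $R_c$ consist of the $u\in X\setminus\{v\}$ with $uv$ trusted and $\phi(uv)=c$.
> 2. Call PivotTree$(R_c,c)$ for every nonempty group.
> 3. Let $N=\bigcup_{c\ne g}R_c$. Let $K$ consist of the vertices of $X$ that have a trusted pair of color other than $g$ with a vertex of $N$.
> 4. Call a block $A$ of $R_g$ *loose* if $|A\cap K|<\frac23|A|$. Also make each vertex of $Z\setminus K$ a loose block.
> 5. Order the non-loose blocks of all groups. Append $\{v\}\cup(Z\cap K)$, colored $g$ internally. Between any two of these sets, use the color $c$ of the earlier set's group $R_c$. Let $A^*$ be their union.
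> 6. Return the $g$-join of $A^*$ and the loose blocks, with these sets as the blocks.

The choices in Lines 1 and 5 are specified in Section 4.2. Packing obstructions before pivoting follows Veldt [26], and choosing pivots by averaging follows [1, 25].

**Theorem 3.1.** *Fix a finite set $L$ and a hereditary class $\mathcal H$ of hierarchies over $L$. There are a constant $\alpha_{\mathcal H}$ and a deterministic polynomial-time algorithm that, given a coloring $\phi$ of all pairs of $V$, returns $\eta\in\mathcal H$ on $V$ with*
$$d(\phi,\eta)\le\alpha_{\mathcal H}\operatorname{dist}(\phi,\mathcal H),$$
*or correctly reports that $\mathcal H$ has no member on $V$.*

## 4 Performance Analysis

### 4.1 Overview

We prove one lemma for each phase.

**Lemma 4.1.** *Phase 1 runs in deterministic polynomial time, and $d(\phi,T)\le120\,d(\phi,\eta)$ for every hierarchy $\eta$ on $V$.*

**Lemma 4.2.** *Every hereditary class of hierarchies over a finite $L$ has an estimator.*

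Write $\mathrm{OPT}=\operatorname{dist}(\phi,\mathcal H)$. By Lemma 4.1 and the triangle inequality, $\operatorname{dist}(T,\mathcal H)\le121\,\mathrm{OPT}$. The output therefore costs at most $(120+121\beta^2)\,\mathrm{OPT}$. By (E1) and (E2), a run of finite cost exists exactly when the instance is feasible. So the two lemmas imply Theorem 3.1.

Section 4.2 proves Lemma 4.1. Section 4.3 estimates the distance to simple trees called skeletons, and Section 4.4 substitutes other classes for their leaves. Section 4.5 shows that finitely many substitutions, joins and unions produce any hereditary class.

### 4.2 Analysis of the Fitting Phase

Every hierarchy $\eta$ disagrees with $\phi$ on each obstruction, so $|F|\le12\,d(\phi,\eta)$. It suffices to show that at most $9|F|$ trusted pairs are miscolored.

Fix a call with pivot $v$. For a trusted pair $uw$ between different groups, draw an arc $u\to w$ if $\phi(uw)=\phi(uv)$.

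**Observation 4.3.**

1. *Each trusted pair between different groups carries exactly one arc, and there is no closed directed walk of length at most four.*
2. *Suppose $y,y'\in R_c$ are joined inside $R_c$ by a path of at most four trusted pairs, none of color $c$. If $w$ lies in another group and $wy,wy'$ are trusted, then $\phi(wy)=\phi(wy')$.*

*Proof.* A counterexample involves at most 12 trusted pairs, including those at $v$. By maximality, some hierarchy realizes them all. In its tree, the vertices other than $v$ lie in subtrees hanging from the path between the root and $v$. Vertices of different groups hang at different nodes, and their pair has the color of the higher node. Thus arcs point strictly downward, which proves part 1. In part 2, the whole path must lie in one hanging subtree, and $w$ lies outside it. ∎

A partial labeling of a set $A$ is *$g$-consistent* if two labeled vertices have the same label whenever they are joined inside $A$ by a path of at most four trusted pairs, none of color $g$. Call $A$ *$g$-cohesive* if every such labeling has a *main label* $\ell$: the vertices with labels other than $\ell$ are at most as numerous as the unlabeled vertices. The next proof maintains a core in each block, an idea also used in [11].

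**Lemma 4.4.** *Every block returned by PivotTree$(X,g)$ is $g$-cohesive.*

*Proof.* We use induction, so only $A^*$ needs attention. Fix a consistent labeling. Each vertex of the core $\{v\}\cup N\cup(K\cap A^*)$ is within two steps of $v$ along trusted pairs of color other than $g$. Hence all labeled core vertices share a label $\ell$, which we choose arbitrarily if there are none.

The other vertices lie in non-loose blocks $A$ of $R_g$. Suppose $A$ has $m$ unlabeled vertices. If $\ell$ is a main label of $A$, at most $m$ of its vertices have another label. Otherwise at most $m$ have label $\ell$, so $|A\cap K|\le2m$ and $|A\setminus K|\le m$. Again at most $m$ have a label other than $\ell$. Summing over $A$ finishes the proof. ∎

By Observation 4.3, the trusted pairs from a vertex of another group give a $c$-consistent labeling of any block of $R_c$.

The next lemma adapts an argument of Chudnovsky, Seymour and Sullivan [10] to multipartite digraphs.

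**Lemma 4.5.** *Consider a digraph with positive vertex weights, whose vertices are divided into groups. Suppose arcs occur only between groups and no closed walk has length at most four. Give each pair the product of its vertex weights, and call a pair between groups missing if it has no arc. In polynomial time one can find an order whose backward arcs weigh at most as much as the missing pairs.*

*Proof.* Let $R(u)$ consist of the out-neighbors of $u$ and the vertices of its own group reachable by two arcs. Put $R(u)$ after $u$, put all other vertices before $u$, and recurse on both sides.

A backward arc created in this step has the form $w\to y$ with $w\in R(u)$ and $y\notin R(u)\cup\{u\}$. If $y$ were in the group of $u$, then $w$ would be an out-neighbor of $u$, which would give $y\in R(u)$. Also, $y\to u$ would close a short walk. So $uy$ is missing. Moreover $y\in R(w)$ and $u\notin R(w)$, so choosing $w$ would put $u$ and $y$ on opposite sides.

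Now choose $u$ with probability proportional to its weight. By counting these triples, the expected backward weight is at most the expected weight of missing pairs put on opposite sides. Some $u$ satisfies the same inequality, and we choose it. Each missing pair is charged at most once. ∎

*Proof of Lemma 4.1.* A pivot *settles* a pair in $X$ if the pair does not lie inside one of its groups. Unsettled pairs keep their recursive colors, and every pair is settled in exactly one call. Let $f(v)$ be the number of pairs of $F$ settled by $v$. We show that the call miscolors at most $9f(v)$ of the trusted pairs it settles. Trusted pairs at $v$ are colored correctly, which leaves three kinds.

*Pairs meeting $Z$.* Let $uw$ be trusted, with $u\in Z$. If $w\in R_c$ and $\phi(uw)=c$, the pair is colored correctly. Indeed, if $u\in K$ it receives $c$, and otherwise $c=g$. So whenever $uw$ is miscolored, the pivot $w$ would settle $uv$. Let $z(v)$ count the pairs $(u,w)$ in $X$ such that $uv\in F$ and $w$ settles $uv$. Since $\sum_vz(v)=2\sum_wf(w)$, Line 1 can choose $v$ with $z(v)\le2f(v)$.

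*Pairs between a loose block $A\subseteq R_g$ and $w\in N$.* Suppose $w$ has $m$ untrusted pairs to $A$, $q$ trusted pairs of color $g$, and $p$ other trusted pairs. Looseness gives $p<2(q+m)$. Cohesion gives $p\le m$ or $q\le m$. Hence the number miscolored is $p\le4m$.

*Pairs between non-loose blocks of different groups.* Let $f'$ be the number of untrusted pairs of this kind. Pick a uniform representative of each block, independently. Let $m_1$ be the sum of $|A||A'|$ over block pairs whose representative pair is untrusted. Let $m_2$ count the trusted pairs whose representative pair is trusted and has a different color. Clearly $\mathbb E[m_1]=f'$.

To bound $m_2$, let $\mu$ be the untrusted fraction of $A\times A'$, and draw $(i,j),(i',j')$ independently from $A\times A'$. Suppose both are trusted and their colors differ. Then $ij'$ is untrusted, or it is trusted and differs from $ij$ or from $i'j'$. By cohesion, these three events have probability at most $\mu$, $2\mu$ and $2\mu$. Thus $\mathbb E[m_2]\le5f'$.

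By conditional expectations, we find representatives with $2m_1+m_2\le7f'$. Line 5 orders them by Lemma 4.5, with block sizes as weights. The backward arcs weigh at most $m_1$, so at most $2m_1+m_2\le7f'$ trusted pairs are miscolored.

The last two kinds charge disjoint pairs of $F$, so the total is at most $2f(v)+7f(v)$. There are at most $n$ calls, each taking polynomial time. ∎

### 4.3 Estimating the Distance to a Skeleton

Fix $B\subseteq\Lambda\subseteq L$ and a new symbol $\bot$. In this subsection and the next we assume $\Lambda\ne\emptyset$.

A *weighted tree* $S$ is a colored tree in which each leaf $u$ also has a positive integer weight $\omega_u$ and a color $S(uu)\in\Lambda\cup\{\bot\}$. In $d(S,S')$, a pair of distinct leaves $u,w$ counts $\omega_u\omega_w$ times.

A weighted tree is a *skeleton* if its internal colors lie in $\Lambda$, and every internal node of color $c\notin B$ has a child whose entire subtree, including the leaves, has color $c$. Two operations preserve skeletons: restriction, and replacing a leaf of color $c\in\Lambda$ by a tree colored $c$ throughout.

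**Observation 4.6.** *If $c\notin B$, a skeleton $S$ has no disjoint leaf sets $\{u,w\}$ and $\{u',w'\}$ with*
$$S(uw)\ne c,\qquad S(u'w')\ne c,\qquad S(uw')=S(u'w)=S(ww')=c.$$
*Here $u=w$ and $u'=w'$ are allowed.*

*Proof.* The lca $x$ of $w,w'$ has color $c$. By symmetry, assume that its child containing $w$ is colored $c$ throughout. Since $S(uw)\ne c$, the leaf $u$ is not below $x$. Then $S(uw')=S(uw)\ne c$, a contradiction. ∎

Let $\omega_a$ be the total weight below node $a$. Call the heavier child of an internal node *heavy* and the other *light*, breaking ties by position. Let $s_a$ be the weight of the light child, and put $s_a=\omega_a$ for a leaf. Two nodes *clash* if neither is an ancestor of the other, their lca has a color $c\notin B$, and neither has color $c$.

A *price vector* assigns an integer $p_a$ to every node, including the leaves, subject to three conditions. Write $I_a=\{1,2,4,\dots\}\cap(p_a,\omega_a]$.

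- **(P1)** Either $p_a=0$, or $s_a<p_a<\omega_a/8$, or $p_a=\omega_a$. In the last case $a$ is *deleted*.
- **(P2)** Internal nodes with colors outside $\Lambda$ are deleted.
- **(P3)** If $a,a'$ clash, then $I_a\cap I_{a'}=\emptyset$.

Its cost is $\Phi=\sum_as_ap_a$. Informally, the light side of $a$ pays for having weight $O(p_a)$ from other branches placed beneath it.

For total weight at most $n$, the runs of a polynomial-size automaton represent exactly the price vectors, with their costs. Its state at $a$ stores $\omega_a$ and, for each color, the union of the sets $I_y$ over nodes $y$ of that color in the subtree. This suffices to check (P3) at each lca, and gives at most $n(2n)^{|L|+1}$ states.

**Lemma 4.7.** *Let $S'$ be a skeleton with the same weighted, colored leaves as $S$. Then $S$ has a price vector of cost at most $1664\,d(S,S')$.*

*Proof.* Call a pair *good* if $S$ and $S'$ agree on it. In particular, $uu$ is good. Let $r(u)$ be 16 times the total weight of the leaves whose pair with $u$ is not good. Then $\sum_u\omega_ur(u)=32\,d(S,S')$.

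Let $U_a$ and $W_a$ be the leaf sets of the light and heavy children of $a$. For a leaf, put $U_a=W_a=\{a\}$. Let $m_a$ be an integer weighted median of $r$ on $U_a$. Delete $a$ if

- (a) the leaves $u$ below $a$ with $r(u)>\omega_a$ weigh more than $\omega_a/4$, or
- (b) $m_a\ge\omega_a/8$.

Otherwise set $p_a=m_a$ if $m_a>s_a$, and $p_a=0$ if not. This gives (P1). At an internal node with color outside $\Lambda$, no pair of $U_a\times W_a$ is good, so (b) gives (P2).

*Condition (P3).* Suppose $a,a'$ clash, $\omega_{a'}\le\omega_a$, and $I_a\cap I_{a'}\ne\emptyset$. Neither node is deleted, and $p_a<\omega_{a'}$. Hence $m_a\le\omega_{a'}$ or $s_a>\omega_{a'}$. Choose $u'\in U_{a'}$ with $r(u')\le\omega_{a'}$. Put
$$U=\{u\in U_a:r(u)\le m_a\},\qquad W'=\{w'\in W_{a'}:r(w')\le\omega_{a'}\}.$$
These sets weigh at least $s_a/2$ and $\omega_{a'}/4$, respectively.

If $m_a\le\omega_{a'}$, choose any $u\in U$ and then $w'\in W'$ good with both $u$ and $u'$. This excludes weight at most $\omega_{a'}/8$. If $s_a>\omega_{a'}$, choose $w'\in W'$ good with $u'$, and then $u\in U$ good with $w'$. Each of these choices excludes weight at most $\omega_{a'}/16$.

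In either case, choose $w\in W_a$ good with $u,u',w'$. This excludes weight at most $3\omega_a/16$, while $W_a$ weighs at least $\omega_a/2$. The four leaves contradict Observation 4.6 for $S'$.

*Cost of the nodes satisfying (a).* For such a node,
$$s_ap_a\le4s_a\sum_{u\in M_a:\ r(u)>\omega_a}\omega_u .$$
For fixed $u$, sum $s_a$ over its ancestors with $\omega_a<r(u)$, including $u$ itself. Each term is at most the weight gained at that step of the path, so the sum is at most $r(u)$. These nodes therefore cost at most $4\sum_u\omega_ur(u)$.

*Cost of the other nodes.* If $p_a>0$, then $s_a\le p_a\le\min\{\omega_a,8m_a\}$. By the choice of the median,
$$s_ap_a\le2\sum_{u\in U_a:\ s_a\le8r(u)}\omega_u\min\{\omega_a,8r(u)\}.$$
If $u\in U_a\cap U_b$ and $b$ is above $a$, then $\omega_a\le s_b\le\omega_b/2$. So for fixed $u$, the minimum is at most $8r(u)$ at the highest contributing node, and the remaining minima sum to at most $16r(u)$. These nodes cost at most $48\sum_u\omega_ur(u)$.

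The total is at most $52\cdot32\,d(S,S')=1664\,d(S,S')$. ∎

**Lemma 4.8.** *Given a price vector of cost $\Phi$, one can in polynomial time select a set $E$ of leaves, give them new colors in $\Lambda$, and build a skeleton $S'$ on all the leaves with*
$$d(S,S')+\sum_{u\in E}\omega_u^2\le11\Phi .$$

*Proof.* **Erasing.** We *erase* the following nodes:

1. every deleted node;
2. the whole light subtree of every internal node with positive price;
3. the whole subtree of a node $h$, whenever a path of heavy edges leads up from $h$, through deleted nodes only, to a deleted node of weight greater than $2\omega_h$.

From the top down, give each erased node its parent's color. An erased root gets any color in $\Lambda$. Let $E$ be the set of erased leaves.

Count the weight of the pairs with an erased lca, plus $\sum_{u\in E}\omega_u^2$. Rule 1 contributes at most $\Phi$. So does rule 2, because $s_a^2\le s_ap_a$. For rule 3, consider a maximal chain of deleted nodes along a heavy path, and the highest $h$ that it erases. The light children of the chain's nodes above $h$ weigh more than $\omega_h$ in total, and these nodes have price at least $\omega_h$. So the chain pays for $\omega_h^2$. Erasing thus costs at most $3\Phi$. We use the new colors from now on. Nodes that are not erased keep their old colors.

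**Sorting.** Cut the light edge below every internal node with color in $B$, and call the resulting components *zones*. The *items* of a zone are its leaves of $S$ and the subtrees cut from it. A cut subtree takes the color of the node from which it was cut.

A *head* is the root of a zone, or a node whose color differs from its parent's. The *region* of a head $a$ consists of the nodes whose nearest head, going upward, is $a$. The head *owns* the items in or cut from its region. They all have its color. Let $o_a$ be their total weight.

In each zone, order the items by nonincreasing weight $\omega_a$ of their owners $a$. Join every two items with the color of the earlier one. Build the cut subtrees recursively. This defines $S'$.

For a head $h$, let $t_h$ be the largest power of two not exceeding $\omega_h$.

*Claim. Let $h,h'$ be incomparable heads in one zone, and let their lca $x$ have color $c$. Then $x$ is not erased and $c\notin B$. Moreover, some non-erased node $y$ on the path from $h$ to $x$, other than $x$, has color different from $c$ and satisfies $t_h\in I_y$.*

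Neither head is the root of the zone, so neither is erased. Both children of $x$ lie in the zone, so $c\notin B$. The light subtree of $x$ contains one of the heads, so $x$ is not erased.

If $h$ does not have color $c$, take $y=h$, for which $p_h<\omega_h/8<t_h$. Otherwise take the nearest non-erased proper ancestor $y$ of $h$. It has the color of the parent of $h$, which is not $c$, so it lies strictly below $x$. Let $z$ be its child toward $h$. The nodes strictly between $h$ and $y$ are deleted and have $h$ on their heavy side. By rule 3, $\omega_z\le2\omega_h$. If $z$ is light, then $p_y=0$ by rule 2. If $z$ is heavy, then
$$p_y<\omega_y/8\le\omega_h/2<t_h.$$
This proves the claim. We call $y$ the *witness* of $h$.

The witnesses of $h$ and $h'$ clash, so $t_h\ne t_{h'}$. Thus the heads of a zone with a common value $t_h=t'$ form a chain, and own weight less than $2t'$. Summing over powers of two gives, in every zone,
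$$\sum_{h:\ t_h\le t}o_h<4t. \tag{1}$$

**Validity.** A leaf $a$ that still has color $\bot$ is a head with $p_a=0$. If an item followed it, that item's owner $h$ would be incomparable with $a$ and satisfy $\omega_h\le\omega_a$. Then $a$ would clash with the witness of $h$, and both their sets $I$ would contain $t_h$. So $a$ is last in its zone, and $\bot$ never colors an internal node. Each node of $S'$ with color $c\notin B$ attaches a leaf of color $c$. Hence $S'$ is a skeleton.

**Cost of sorting.** Let an item owned by $a$ precede an item owned by $h$. If $a=h$ or $a$ is an ancestor of $h$, their color is unchanged. Otherwise $a$ and $h$ are incomparable, and the color changes only if their lca has a color different from that of $a$.

For fixed $a$, take such an $h$ with $t=t_h$ largest, if there is one. By (1), the changed pairs whose earlier item is owned by $a$ weigh at most $4to_a$. Also $t\le\omega_a/2$, since $t<t_a$.

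Follow the heavy path down from $a$ for as long as its nodes lie in the region of $a$ and weigh more than $\omega_a/2$. Since $a$ is not erased, rules 2 and 3 erase none of these nodes. Each is therefore deleted or clashes with the witness of $h$. In both cases its price is at least $t$.

The values $s_y$ along this path sum to at least $o_a/2$. Indeed, if the path leaves the region or ends at a leaf, they account for all weight owned by $a$. Otherwise they sum to at least $\omega_a/2$. Hence $4to_a\le8\sum_ys_yp_y$, where $y$ ranges over the region of $a$. Regions are disjoint, so sorting costs at most $8\Phi$. ∎

### 4.4 Substituting Classes into a Skeleton

Let $\mathcal S_c$, for $c\in\Lambda\cup\{\bot\}$, be hereditary classes containing the one-vertex hierarchy. The class $\operatorname{Sub}(\mathcal S)$ consists of the empty hierarchy and the hierarchies obtained as follows: take a skeleton and replace each leaf of color $c$ and weight $\omega$ by a member of $\mathcal S_c$ on $\omega$ vertices. We call the vertex set of that member a *piece* of color $c$.

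A node $a$ of $T$ *splits* a piece if the piece has vertices both inside and outside $M_a$. A dynamic program can track only a bounded number of split pieces. We obtain such a bound by a cancellation argument in the spirit of majority voting [8].

**Lemma 4.9.** *For every colored tree $T$ and every $\eta\in\operatorname{Sub}(\mathcal S)$ on its leaves, there is $\eta_1\in\operatorname{Sub}(\mathcal S)$ with $d(T,\eta_1)\le5\,d(T,\eta)$ such that each node of $T$ splits at most one piece of $\eta_1$ of each color.*

*Proof.* From the skeleton of $\eta$, form a list of sets $Y$, each with a color $c_Y$ and a comparison set $W_Y$.

- For each child of an internal node with color in $B$, let $Y$ be the vertices below that child. Let $c_Y$ be the node's color, and let $W_Y$ be the vertices below the other child.
- For each piece $Y$ of color $c_Y\ne\bot$, let $W_Y$ be the outside vertices that $\eta$ joins to $Y$ with color $c_Y$.

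Say that $Y$ *leads* at a node $a$ of $T$ if $|Y\cap M_a|>|W_Y\cap M_a|$. Cut the edge above every node at which $Y$ does not lead. The components define a partition $\Pi_Y$ of $Y$.

Process the list from the bottom of the skeleton upward, starting with the pieces. Replace the current hierarchy on $Y$ by the $c_Y$-join of its restrictions to the parts of $\Pi_Y$. Each step preserves membership in $\operatorname{Sub}(\mathcal S)$. For a piece, it replaces a leaf by a tree of the same color. For the other kind of set, it joins restricted skeletons by a color in $B$, directly below a node of that color. Let $\eta_1$ be the result.

*Cost.* A new disagreement $uw$ was last changed by some $Y$. So $\Pi_Y$ separates $u$ from $w$, and $T(uw)\ne c_Y$. Name the endpoints so that a cut edge lies between $u$ and their lca in $T$. Let $M$ be the leaf set of the lca's child containing $u$.

Fix $Y$, $w$ and $M$. Every such $u$ lies below a node inside $M$ at which $Y$ does not lead. Summing over the maximal such nodes shows that there are at most $|W_Y\cap M|$ choices of $u$. Every $u'\in W_Y\cap M$ gives an old disagreement, because
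$$\eta(u'w)=c_Y\ne T(uw)=T(u'w).$$
For fixed $w$, the sets $M$ are disjoint, and each $u'$ lies in $W_Y$ for at most two listed sets $Y\ni w$. So each old disagreement is charged at most four times.

*Split pieces.* Suppose $a$ splits final pieces $Q\subseteq P$ and $Q'\subseteq P'$ of the same color, where $P,P'$ are original pieces. Then every listed set containing $P$ or $P'$ leads at $a$.

If $P=P'$, then for every listed $Y\supseteq P$, both $Q$ and $Q'$ lie in the component containing the edge above $a$. Hence $Q=Q'$.

Suppose $P\ne P'$, and consider their lca in the skeleton. If its color is in $B$, both its children lead at $a$, which is impossible. Otherwise one child has the lca's color throughout, so this is the common color of $P$ and $P'$. Then $P\subseteq W_{P'}$ and $P'\subseteq W_P$, so again they cannot both lead. ∎

**Lemma 4.10.** *If every $\mathcal S_c$ has an estimator, so does $\operatorname{Sub}(\mathcal S)$.*

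*Proof.* A *plan* partitions the leaves of $T$ into colored pieces and chooses a representative in each. We require that every node split at most one piece of each color. Let $S$ be the restriction of $T$ to the representatives, each carrying the size and color of its piece.

The automaton guesses a plan and adds three costs:

1. for each piece $Q$ of color $c$, the cost of a run on $T|Q$ of the estimator for $\mathcal S_c$;
2. the number of pairs in different pieces whose color in $T$ differs from the color of their representatives' pair;
3. the cost of a price vector for $S$.

*Size.* Pieces of one color span edge-disjoint subtrees of $T$. These are also node-disjoint, since $T$ is binary. The automaton therefore keeps at most one open piece per color. It merges open pieces of the same color when they meet, and guesses where to close them.

For each open piece, it stores an estimator state, a vertex count, and the weight declared at the representative if that has been seen. On closing, it pays the final cost and checks that there was exactly one representative, with the correct weight. This implements cost 1, and lets the automaton of Section 4.3 run on $S$ for cost 3.

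Cost 2 counts quadruples consisting of two leaves, in left-to-right order, and their representatives. Two leaves share a piece exactly when they have the same piece color and no closing mark for it occurs on their path strictly below their lca. So Fact 2.2 applies. The product of these automata has polynomial size.

*Property (E2).* Apply Lemma 4.8 to the price vector. Replace each leaf in $E$ by a monochromatic tree of its new color, with one-vertex pieces. Replace every other leaf by the hierarchy obtained from its piece's run. The result lies in $\operatorname{Sub}(\mathcal S)$. Its distance from $T$ is at most a constant times cost 1, plus cost 2, plus 11 times cost 3.

*Property (E1).* Let $D=\operatorname{dist}(T,\operatorname{Sub}(\mathcal S))$. Take $\eta_1$ from Lemma 4.9, with skeleton $S_1$, and use its pieces. Their distances to their classes sum to at most $5D$, so cost 1 can be made $O(D)$.

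For independent uniform representatives, $\mathbb E[d(S,S_1)]$ is the number of disagreements of $T$ and $\eta_1$ between pieces. Some choice therefore has $d(S,S_1)\le5D$. Cost 2 is then at most $10D$ by the triangle inequality. Cost 3 can be made $O(D)$ by Lemma 4.7. ∎

### 4.5 Reaching Every Hereditary Class

Estimators are closed under finite unions, by guessing which automaton to use. They are also closed under $c$-joins of two hereditary classes. For a join, guess a bipartition, run the two estimators on its sides, and count the crossing pairs of color other than $c$ by Fact 2.2.

The following induction resembles the structural descriptions of ideals of trees in [22].

*Proof of Lemma 4.2.* Take $k$ from Fact 2.1. A *type* is a nonempty set of hierarchies on at most $k$ vertices, taken up to isomorphism and closed under restriction. There are finitely many types. Let $\operatorname{tp}(\eta)$ be the type formed by the restrictions of $\eta$, and put
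$$\mathcal C(\tau)=\{\eta:\operatorname{tp}(\eta)\subseteq\tau\}.$$
By Fact 2.1, $\mathcal H$ is one of these classes. Let $\sigma\oplus_c\tau$ consist of the $c$-joins of a member of $\sigma$ and a member of $\tau$ that have at most $k$ vertices. This operation is monotone, and
$$\operatorname{tp}(\eta\oplus_c\eta')=\operatorname{tp}(\eta)\oplus_c\operatorname{tp}(\eta').$$

We show by induction on $|\tau|$ that $\mathcal C(\tau)$ has an estimator. Let $\iota$ be the type of a single vertex. If $\tau\subseteq\iota$, all members have at most one vertex, and the claim is trivial. Otherwise define
$$B=\{c:\tau\oplus_c\tau\subseteq\tau\},\qquad \Lambda=\{c:\tau\oplus_c\iota\subseteq\tau\}.$$
With $\sigma,\sigma'$ ranging over types properly contained in $\tau$, put
$$\mathcal S_c=\bigcup_{\sigma:\ \tau\oplus_c\sigma\subseteq\tau}\mathcal C(\sigma)\quad(c\in\Lambda),\qquad
\mathcal S_\bot=\bigcup_{c,\sigma,\sigma':\ \sigma\oplus_c\sigma'\subseteq\tau}\mathcal C(\sigma)\oplus_c\mathcal C(\sigma').$$
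These classes are hereditary, contain the one-vertex hierarchy, and lie in $\mathcal C(\tau)$. They have estimators by induction. Taking $\sigma'$ to be the type of the empty hierarchy shows that $\mathcal S_\bot$ contains every $\mathcal C(\sigma)$. We claim that $\mathcal C(\tau)=\operatorname{Sub}(\mathcal S)$.

First take a member of $\operatorname{Sub}(\mathcal S)$ and move up its skeleton. A join with color in $B$ keeps the type inside $\tau$. Any other join, of color $c$, adds a $c$-join of members of $\mathcal S_c$. Adding them one at a time also keeps the type inside $\tau$.

Conversely, let $\eta\in\mathcal C(\tau)$ be nonempty, and induct on its size. If $\operatorname{tp}(\eta)\ne\tau$, a single leaf of color $\bot$ suffices. Otherwise write $\eta=\eta'\oplus_c\eta''$ with both parts nonempty.

- If neither part has type $\tau$, then again $\eta\in\mathcal S_\bot$.
- If both have type $\tau$, then $c\in B$, and we join their skeletons.
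- If only one does, say $\eta'$, then $c\in\Lambda$ and $\eta''\in\mathcal S_c$. We join a leaf of color $c$ to the skeleton of $\eta'$.

This proves the claim. If $\Lambda=\emptyset$, a skeleton is a single leaf, so $\mathcal C(\tau)=\mathcal S_\bot$. Otherwise Lemma 4.10 supplies the estimator. ∎

This completes the proof of Theorem 3.1.

## 5 Hardness When the Rules Are Part of the Input

Under the Unique Games Conjecture, Directed Feedback Vertex Set is NP-hard to approximate within any constant [23]. Nesting rules on three vertices can encode it.

**Theorem 5.1.** *Suppose the colors and a list of forbidden colored triangles are part of the input. Under the Unique Games Conjecture, it is NP-hard to approximate the closest hierarchy avoiding those triangles within any constant factor.*

*Proof.* Take a loopless digraph on $\{1,\dots,m\}$ containing a cycle, and use colors $0,\dots,m$. For each arc $c\to c'$, forbid the triangle with colors $c,c,c'$. Create vertices $u_1,\dots,u_m$ and a set $W$ of $m^2$ further vertices. Give color $c$ to all pairs between $u_c$ and $W$, and color 0 to all other pairs.

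Given a feedback vertex set $A$, order the other colors in $\{1,\dots,m\}$ so that no arc points forward. Attach their vertices $u_c$ along a path, from the top in that order, each with color $c$. Put the remaining vertices at the bottom with color 0. This hierarchy obeys the rules and costs at most $m^2(|A|+1)$.

Conversely, take a valid hierarchy of cost $D$. Some $w\in W$ has at most $D/m^2$ miscolored pairs $wu_c$. The other $u_c$ hang at distinct nodes above $w$. If $u_c$ hangs above $u_{c'}$, they form a triangle with $w$ of colors $c,c,c'$, so there is no arc $c\to c'$. The miscolored pairs thus give a feedback vertex set. An $\alpha$-approximation would yield a $2\alpha$-approximation for Directed Feedback Vertex Set. ∎

## 6 Conclusion

The constant-factor approximability of CCC extends to every fixed hereditary class of hierarchies over finitely many colors, on unweighted complete inputs. The algorithm can be constructed from the finite list of forbidden patterns. Its ratio and exponent grow quickly with that list, and we make no claim of practical efficiency. It remains open whether one absolute ratio suffices for all fixed classes, and whether the exponent of the running time can be made independent of the class.
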